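# Estimating Nonlinear Treatment Effects with Non-Gaussian Noise: The Log-Concave Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) and higher-order Orthogonal Machine Learning (OML) use non-Gaussian treatment noise to estimate a constant treatment effect, under a shared moment condition (Reizinger et al., 2025). We determine what non-Gaussianity is worth when the effect varies with dose and covariates, and the goal is a positively weighted average of marginal effects. For every noise law with four moments, the minimax error given nuisance estimates of accuracy $r$ has order $n^{-1/2}+r^{K+1}$, where $K$ is an explicit *order of log-concavity* of the noise. First-order OML is optimal ($K=1$) exactly when the noise is log-concave. The order is never $2$ and takes every other positive integer value. It is infinite for discrete or heavy-tailed noise, where every power of $r$ is attainable. The rate is attained without knowing the noise law, by an estimator that learns its contrast function through a linear program.

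## 1 Introduction

This paper determines when non-Gaussian treatment noise helps to estimate a treatment effect that is not constant.

For the constant effect of the Partially Linear Regression (PLR) model, the answer is known. First-order OML has bias quadratic in the nuisance error (Chernozhukov et al., 2018). This is optimal for Gaussian treatment noise, while independent non-Gaussian noise permits bias of arbitrarily high order (Mackey et al., 2018; Jin et al., 2025). Reizinger et al. (2025) found that ICA meets the same Gaussian barrier, and asked for ICA-based tools beyond PLR.

Beyond PLR, an estimator converges to some weighted average of marginal effects. Positive weights ensure that it reports the right sign when all effects agree, as when every demand curve slopes downward. Least squares has this property, but identification through non-Gaussianity can lose it (Kolesár and Plagborg-Møller, 2024). We ask whether *any* method can combine positive weights with higher-order robustness.

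Our **main contributions** are as follows.

- For smooth, strongly log-concave noise, we exhibit one increasing dose–response curve on which every higher-order contrast reports a negative effect (§2.1).
- We find the minimax rate for positively weighted effects under every noise law, with an estimator that attains it (Thm. 3.1).
- We classify the possible rates. Log-concave noise allows no improvement on first-order OML. Every other law allows bias of at least fourth order (Thm. 3.2, Cor. 3.3).
- We give confidence intervals and adapt to the unknown order (Prop. 3.4). We also show that the barrier persists under independent non-Gaussian outcome noise (Prop. 3.5).

## 2 Background

**The model.** We observe $n$ independent copies of $(X,T,Y)$, where
$$T=g(X)+\eta,\qquad Y=m(T,X)+\varepsilon,\qquad \eta\perp\!\!\!\perp X,\qquad \mathbb E[\varepsilon\mid T,X]=0. \tag{1}$$
The mean dose–response curve $m(\cdot,x)$ is locally absolutely continuous. PLR is the case $m(t,x)=\theta t+f(x)$. The law $\nu$ of $\eta$ has mean zero, unit variance and a finite fourth moment. It need not have a density. Write $q(x)=\mathbb E[Y\mid X=x]$.

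**Weighted effects.** For a Lipschitz function $J$, let $w_J(u)=\operatorname{Cov}(J(\eta),\mathbf 1\{\eta>u\})$. The identity function gives a probability density $w_0$. Since $u\mapsto\operatorname{Lip}(J)u\pm J(u)$ is nondecreasing, $|w_J|\le \operatorname{Lip}(J)\,w_0$. Fubini's theorem gives
$$\operatorname{Cov}(\mu(\eta),J(\eta))=\int w_J(u)\,\mu'(u)\,du \tag{2}$$
whenever $\mu(\eta)\in L^2$ and $\int w_0|\mu'|<\infty$. The identity also holds for any random variable if $\mu$ and $J$ are nondecreasing and square integrable.

Draw $\eta^*\sim w_0$ independently of $X$, and let $D=\partial_t m(g(X)+\eta^*,X)$. By (2), first-order OML targets $\theta^*=\mathbb E D$ (Yitzhaki, 1996; Angrist and Krueger, 1999).

**Definition 2.1 (Positively weighted effects).** For $\Lambda\ge1$, let
$$\Theta_\Lambda=\big\{\mathbb E[\omega D]:\ \omega=\omega(\eta^*,X),\ \ \mathbb E\omega=1,\ \ 1/\Lambda\le\omega\le\Lambda\big\}.$$

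Under PLR, $\Theta_\Lambda=\{\theta\}$. If all curves are monotone in one direction (Manski, 1997), each element has the sign of $\theta^*$ and is within a factor $\Lambda$ of it. This is a quantitative form of the "weakly causal" requirement of Blandhol et al. (2022).

**Structure-agnostic estimation.** Following Balakrishnan et al. (2023) and Jin et al. (2025), we are given fixed estimates $\hat g,\hat q$ and assume only their accuracy. Fix $B\ge2$, $s<\infty$ and $0<r_g\le r_q\le1$. Let $\mathcal P$ contain the models (1) with noise law $\nu$, with $X$ uniform on $[0,1]$, and with
$$\|g-\hat g\|_s\le r_g,\qquad \|q-\hat q\|_s\le r_q,\qquad \|Y-q(X)\|_4\le B,\qquad \mathbb E|D|<\infty .$$
Our upper bounds hold for any covariate law. The minimax error $\mathfrak M_\Lambda$ is the infimum of those $t$ for which some estimator satisfies
$$\sup_{P\in\mathcal P}P\big(\operatorname{dist}(\hat\theta,\Theta_\Lambda)>t\big)\le \tfrac14 .$$

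The closest earlier result is that of Jin et al. (2025), which treats constant effects. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine the description of the black-box learner. Bonhomme et al. (2026) construct higher-order orthogonal moments in general moment models.

**Log-concavity.** We use three standard facts (Saumard and Wellner, 2014). Log-concavity is preserved by convolution and by weak limits. Translates of a log-concave density have monotone likelihood ratios. A density $e^{-V}$ with $V(u)-au^2/2$ convex, $a>0$, has variance at most $1/a$; such a density is called strongly log-concave.

### 2.1 Role of Non-Gaussianity Beyond PLR

Given a contrast $U$, put $J_U(u)=U'(u)-\mathbb EU'(\eta)-u\,\mathbb EU''(\eta)$. Run FastICA (Hyvärinen, 1999) on $Z=(T-g(X),\,Y-q(X))$, starting from the first coordinate. One population update gives the mixing column $\mathbb E[ZJ_U(\eta)]$, up to scale. The ratio of its entries is the higher-order OML estimand
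$$\theta_J=\frac{\mathbb E[(Y-q(X))J(\eta)]}{\mathbb E[\eta J(\eta)]},\qquad J=J_U.$$
The denominator is $\mathbb E[\eta U'(\eta)-U''(\eta)]$, the shared moment of Reizinger et al. (2025). Higher-order robustness comes from $\mathbb EJ(\eta)=\mathbb EJ'(\eta)=0$. The same two equations can reverse the sign of an effect.

**Proposition 2.1 (Sign reversal for every contrast).** Let $\nu$ have density $e^{-V}$ with $0<a\le V''\le A$, and let $m(t,x)=V'(t-g(x))-at/2$. Then $\partial_tm\ge a/2$ everywhere. Yet $\theta_J=-a/2$ for every $J\in C^1$ with polynomially bounded derivative, $\mathbb EJ(\eta)=\mathbb EJ'(\eta)=0$ and $\mathbb E[\eta J(\eta)]\ne0$.

Table 1 shows that the obstruction extends to all estimators.

| Effect | Target | The bias $r_gr_q$ is unavoidable when $\nu$ is | Reference |
|---|---|---|---|
| constant | $\theta$ | Gaussian | Jin et al. (2025) |
| arbitrary | a positively weighted effect | log-concave, and only then | Thms. 3.1, 3.2 |
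| arbitrary | the fixed average $\theta^*$ | any law with a density | Prop. 3.5 |

*Table 1: Barriers to higher-order robustness.*

## 3 Estimating Positively Weighted Treatment Effects

Call $H$ a *crossing function* if it is smooth, it and all its derivatives are bounded, and for each $c\in[-1,1]$ there is a point $u_c$ with $(H(u)-c)(u-u_c)\ge0$ for all $u$. Such a function has nonnegative weights whenever its mean lies in $[-1,1]$ (Lem. A.1). Positivity of the weights can therefore be checked with one sample average.

Fix a dictionary $H_1,H_2,\dots$ of crossing functions with two properties for every $k$. It is dense among crossing functions in the norm $\max_{j\le k}\sup_u|H^{(j)}(u)|/(1+|u|)$, and $\max_{j\le k}\|H_l^{(j)}\|_\infty\le C_k\,l$. Appx. A.2 shows that one exists.

**Method summary.** The input is an integer $k\ge1$. Let $R=T-\hat g(X)$, and let $\mathbb P_1,\mathbb P_2$ denote averages over the two halves of the sample.

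1. Find the least $N\le\log n$ for which some function
$$\hat J(u)=u+\lambda_0+\sum_{l=1}^N\lambda_lH_l(u),\qquad \lambda_1,\dots,\lambda_N\ge0,\qquad \sum_{l=1}^N\lambda_l\le N,$$
satisfies $\mathbb P_1\hat J^{(j)}(R)=0$ for $0\le j<k$, using only entries with $|\mathbb P_1H_l(R)|\le3/4$. Take the solution $(\lambda_1,\dots,\lambda_N)$ of least norm. If there is no such $N$, lower $k$ by one and repeat.
2. Return $\hat\theta=\mathbb P_2[(Y-\hat q(X))\hat J(R)]\,\big/\,\mathbb P_2[R\hat J(R)]$.

For each $N$, Step 1 is a linear feasibility problem. It is always feasible for $k=1$, which gives first-order OML. For $k\ge2$, Step 2 is the FastICA update of §2.1 with a learned contrast.

### 3.1 The minimax rate

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, let $p_\sigma=\nu*\phi_\sigma$, and let $\partial$ denote differentiation.

**Definition 3.1 (Order of log-concavity).** A *witness* for $\nu$ is a nonzero real polynomial $L$ with $L(0)=0$ such that
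$$h_\sigma=\frac{L(\partial)p_\sigma}{p_\sigma}$$
is nondecreasing for every $\sigma>0$. The *order* $K(\nu)$ is the least degree of a witness, or $\infty$ if there is none.

For $L(z)=-z$, the condition says that $p_\sigma$ is log-concave. The smoothing lets the definition cover laws without a smooth density. The order is invariant under invertible affine maps of $\eta$.

**Theorem 3.1 (Minimax rate for every noise law).** Let $k\le K(\nu)$ be a positive integer and let $s\ge2k+2$. There are constants $c,C,\Lambda_0>0$, depending only on $(\nu,k,s,B)$ and the dictionary, such that the following hold for $n\ge C$ and $r_g\le c$.

(i) For $\Lambda\ge\Lambda_0$, the estimator above attains
$$\mathfrak M_\Lambda\le C\big(n^{-1/2}+r_g^{\,k}r_q\big).$$

(ii) If $k=K(\nu)$, then for every $\Lambda\ge1$, even when $\nu$ is known,
$$\mathfrak M_\Lambda\ge c\big(n^{-1/2}+r_g^{\,k}r_q/\Lambda\big).$$

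The proof is in Appxs. A.3 and A.4. A witness of degree $k$ lets residual confounding imitate a monotone effect of size $r_g^kr_q$ exactly. If no witness of lower degree exists, a separation argument supplies a contrast with positive weights that cancels every lower order of confounding.

### 3.2 The log-concave barrier

The next result, proved in Appx. A.5, identifies the orders.

**Theorem 3.2 (The possible orders).**

(i) $K(\nu)=1$ if and only if $\nu$ is log-concave.

(ii) $K(\nu)$ is never $2$.

(iii) If $1<K(\nu)<\infty$, then $\nu$ has a $C^1$ density on $\mathbb R$, its support is an interval, and its tails decay at least exponentially.

(iv) If $\eta$ is a bounded variable plus an independent nondegenerate Gaussian, then $K(\nu)<\infty$.

(v) Every integer $k\ge3$ is the order of some law.

**Corollary 3.3 (Dichotomy and detection).** Under the conditions of Thm. 3.1:

(i) If $\nu$ is log-concave, first-order OML is rate optimal. Otherwise the error $n^{-1/2}+r_g^3r_q$ is attainable for $s\ge8$.

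(ii) Let $K=K(\nu)<\infty$. Test the hypothesis that all curves $m(\cdot,x)$ are constant against the alternative that all are nondecreasing with $\theta^*\ge t$. The least $t$ allowing both error probabilities to be at most $1/4$ has order $n^{-1/2}+r_g^Kr_q$.

Thus, with equal nuisance errors, root-$n$ estimation needs accuracy $n^{-1/4}$ under log-concave noise. Under every other law, $n^{-1/8}$ suffices. Part (ii) shows that the same exponent governs a testing problem that does not involve $\Theta_\Lambda$.

### 3.3 Inference and adaptation

**Proposition 3.4.** Fix $\nu$ and $k$, and take any sequence of models in $\mathcal P$ as $n\to\infty$.

(i) Let $k\le K(\nu)$, $s\ge\max(2k+2,6)$, $r_q\to0$ and $\sqrt n\,r_g^kr_q\to0$. Suppose that $\eta$ and $Y-q(X)$ have bounded sixth moments and that $\operatorname{Var}(Y\mid T,X)$ is bounded away from zero. There is a $\theta_\omega$, determined by the model and the first half-sample and lying in $\Theta_{\Lambda_0}$ with probability tending to one, such that
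$$\sqrt{\frac{n}{2\hat v}}\,(\hat\theta-\theta_\omega)\Rightarrow N(0,1),\qquad 
\hat v=\frac{\mathbb P_2[(Y-\hat q(X)-\hat\theta R)^2\hat J(R)^2]}{(\mathbb P_2[R\hat J(R)])^2}.$$

(ii) If $k>K(\nu)$ and $r_g\log^2n\to0$, then Step 1 stops at order $K(\nu)$ with probability tending to one.

By (ii), the input need only be an upper limit on the desired order. Under log-concave noise the method falls back to first-order OML by itself.

### 3.4 Changing the assumptions or the target

ICA also uses independent non-Gaussian *outcome* noise. This does not remove the barrier.

**Proposition 3.5.** Let $s\ge4$ and let $r_g$ be small enough. The minimax error is at least a constant times $r_gr_q$ in each of the following cases.

(i) $\nu$ is log-concave, $\Lambda$ is fixed, and $\varepsilon$ is independent of $(T,X)$ with any prescribed centered law satisfying $\|\varepsilon\|_4\le B-1$.

(ii) $\nu$ is strongly log-concave, and the target is enlarged to $[\inf\partial_tm,\ \sup\partial_tm]$.

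(iii) $\nu$ has a density, and the target is $\theta^*$.

Part (iii) explains why some freedom in the weights is necessary. Cor. 3.3 and Props. 3.4–3.5 are proved in Appx. A.6.

## 4 Examples

**Demand estimation.** Table 2 includes the treatment noises in the experiments of Reizinger et al. (2025). Nonzero kurtosis, which suffices under PLR, does not determine the rate here.

| Treatment noise | $K$ | Nuisance accuracy for root-$n$ estimation |
|---|---|---|
| Laplace, uniform, logistic, generalized normal with $\beta\ge1$ | $1$ | $n^{-1/4}$ |
| Density proportional to $e^{-u}\sin^{2d}u$ on $u>0$ | $2d+1$ | $n^{-1/(4d+4)}$ |
| Discrete discounts, Rademacher, generalized normal with $\beta<1$, Student $t_5$ | $\infty$ | $n^{-\gamma}$ for any $\gamma>0$ |

*Table 2: Orders of some noise laws. Accuracy is measured in $L^s$ with $s$ large enough.*

**A transition.** Let $\eta$ be the standardized form of $aS+G$, with $S$ Rademacher and $G$ standard normal. Its excess kurtosis is nonzero for every $a>0$. Before standardization, $V''(u)=1-a^2\operatorname{sech}^2(au)$. For $a<1$, Prop. 2.1 applies. For $a\le1$, first-order OML is optimal. For $a>1$ we have $3\le K<\infty$, so the optimal bias jumps from second order to at least fourth order.

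## 5 Discussion, Limitations, and Future Work

When effects may vary, higher-order robustness with positive weights requires a failure of log-concavity. One integer attached to the noise law then determines the minimax rate.

The weights in $\theta_\omega$ depend on $\hat g$ and on the learned contrast. The constants depend on $\nu$ and may be large near log-concave laws. The dictionary was chosen for generality, and we have not evaluated the method numerically. We also assume that $\eta$ is independent of $X$. Covariate-dependent noise, dependent multiple treatments, and the rate under independent outcome noise when $1<K<\infty$ remain open.

## Appendix A: Proofs

Let $G$ be standard normal and independent of $\eta$, and let $R_\sigma=\eta+\sigma G$. Write $F$ and $F_\sigma$ for the distribution functions of $\eta$ and $R_\sigma$. For nondecreasing integrable $f$,
$$\frac{d}{dx}\mathbb E[f(\eta)\mid R_\sigma=x]=\sigma^{-2}\operatorname{Cov}(f(\eta),\eta\mid R_\sigma=x)\ge0. \tag{3}$$

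### A.1 Proof of Proposition 2.1

We have $\partial_tm=V''-a/2\ge a/2$. Integration by parts gives $\mathbb E[V'(\eta)J(\eta)]=\mathbb EJ'(\eta)=0$. Hence the numerator of $\theta_J$ is $-\frac a2\mathbb E[\eta J(\eta)]$. ∎

### A.2 The dictionary and three lemmas

Under each norm of §3, the crossing functions embed isometrically in $C_0(\mathbb R)^{k+1}$, so they have a countable dense subset. Enumerate the union of these subsets over $k$. Place its $i$th element, for $i\ge2$, at a position exceeding the suprema of its derivatives of order at most $i$. Fill the other positions with the first element. This gives the dictionary.

The first lemma is the classical single-crossing inequality (see Karlin, 1968).

**Lemma A.1.** If $H$ is a crossing function and $|\mathbb EH(Z)|\le1$, then $\operatorname{Cov}(H(Z),f(Z))\ge0$ for every nondecreasing integrable $f$.

*Proof.* With $c=\mathbb EH(Z)$, the covariance equals $\mathbb E[(H(Z)-c)(f(Z)-f(u_c))]$. The integrand is nonnegative. ∎

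**Lemma A.2.** Let $2\le k\le K(\nu)$. The vectors $v_l=(\mathbb EH_l^{(j)}(\eta))_{j=1}^{k-1}$, over those $l$ with $|\mathbb EH_l(\eta)|<1/2$, generate $\mathbb R^{k-1}$ as a convex cone.

*Proof.* Otherwise the cone lies in a half-space. By density of the dictionary, there is then a nonzero $(c_1,\dots,c_{k-1})$ such that
$$\sum_jc_j\,\mathbb EH^{(j)}(\eta)\ge0 \tag{4}$$
for every crossing function with $\mathbb EH(\eta)=0$.

Fix $\sigma>0$ and $x<y$, and put
$$H_*(u)=\frac{\phi_\sigma(y-u)}{p_\sigma(y)}-\frac{\phi_\sigma(x-u)}{p_\sigma(x)} .$$
Then $\mathbb EH_*(\eta)=0$. The ratio of the two terms is an increasing exponential, so $H_*$ has a simple zero $u_0$ and has the sign of $u-u_0$. As $\eta$ is nondegenerate, it has mass on both sides of $u_0$.

Add to $\tanh(u-u_0)$ a smooth bump supported on one side of $u_0$ and carrying that side's sign, chosen so that the sum $S$ has mean zero. For $t>0$, the function $H_*+tS$ has the sign of $u-u_0$, is strictly increasing near $u_0$, and is bounded away from zero outside any neighborhood of $u_0$. A large multiple of it is therefore a crossing function with mean zero. Letting $t\to0$ shows that (4) holds for $H_*$.

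With $L(z)=\sum_jc_j(-z)^j$, this inequality reads $h_\sigma(y)\ge h_\sigma(x)$. So $L$ is a witness of degree less than $k$, a contradiction. ∎

The next lemma extends the concavity of $p\circ F^{-1}$ for log-concave densities $p$ (Bobkov, 1996).

**Lemma A.3.** Let $L(z)=-zQ(z)$ be a witness and $W_\sigma=Q(\partial)p_\sigma$. Then $Q(0)>0$, and there are $c,C>0$ such that, for all small $\sigma$,
$$c\min(F_\sigma,1-F_\sigma)\le W_\sigma\le C,\qquad \mathbb E[h_\sigma(R_\sigma)\,\eta]\ge c .$$
Moreover, $\psi=L(\partial)\phi_\sigma/\phi_\sigma$ satisfies
$$\mathbb E[\psi(\sigma G)\mid R_\sigma]=h_\sigma(R_\sigma),\qquad \|\psi(\sigma G)\|_s\le C_s\,\sigma^{-\deg L}. \tag{5}$$

*Proof.* The identity in (5) is Bayes' rule, a higher-order form of Tweedie's formula (Efron, 2011). The bound holds because $\phi_\sigma^{(j)}(\sigma G)/\phi_\sigma(\sigma G)$ is $\sigma^{-j}$ times a fixed polynomial in $G$. Neither uses monotonicity.

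We have $W_\sigma'=-h_\sigma p_\sigma$ and $W_\sigma(\pm\infty)=0$. Thus $W_\sigma\circ F_\sigma^{-1}$ is concave and vanishes at $0$ and $1$. With $b_\sigma=\max W_\sigma$, this gives
$$b_\sigma\min(F_\sigma,1-F_\sigma)\le W_\sigma\le b_\sigma .$$
As $\sigma\to0$, $W_\sigma$ tends to the distribution $Q(\partial)\nu$, whose Fourier transform is not identically zero. Hence $\liminf b_\sigma>0$. Also,
$$Q(0)=\int W_\sigma\ge b_\sigma\int\min(F_\sigma,1-F_\sigma),$$
and the last integral stays bounded below by Fatou's lemma. So $Q(0)>0$ and $\limsup b_\sigma<\infty$.

Let $\mu(x)=\mathbb E[\eta\mid R_\sigma=x]$, which is nondecreasing by (3), and let $x_0$ be the median of $R_\sigma$. Apply (2) to $R_\sigma$ and use $\mathbb E\mu(R_\sigma)=0$:
$$\mathbb E[h_\sigma(R_\sigma)\eta]=\int W_\sigma\mu'\ge b_\sigma\,\mathbb E|\mu(R_\sigma)-\mu(x_0)|\ge\tfrac12b_\sigma\,\mathbb E|\mu(R_\sigma)|.$$
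Finally $\|\mu(R_\sigma)-\eta\|_2\le\|R_\sigma-\eta\|_2=\sigma$, so $\mathbb E|\mu(R_\sigma)|\ge\mathbb E|\eta|-\sigma$. ∎

### A.3 Proof of Theorem 3.1(i): Upper bound

Write $\Delta=g(X)-\hat g(X)$, so that $R=\eta+\Delta$. Expectations involving $\hat J$ hold the first half-sample fixed.

**Feasibility.** For $k=1$ there is nothing to prove, and we set $N_0=1$. For $k\ge2$, Lem. A.2 gives finitely many $v_l$ whose convex hull with the origin contains a centered ball of some radius $2a$. After each vector moves by at most $a$, the hull still contains the ball of radius $a$, as its support function shows. So $(-1,0,\dots,0)$ is a nonnegative combination of the moved vectors with total weight at most $1/a$. Choose $N_0$ larger than $1/a$ and than the indices involved.

By Chebyshev's inequality, with probability at least $0.9$ the $\mathbb P_1$-averages of $R$ and of $H_l^{(j)}(R)$, for $l\le N_0$ and $j<k$, are within $Cn^{-1/2}$ of their means. Work on this event. Then
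$$|\mathbb P_1H_l^{(j)}(R)-\mathbb EH_l^{(j)}(\eta)|\le C(n^{-1/2}+r_g).$$
For large $n$ and small $r_g$, Step 1 therefore succeeds at order $k$ with $N\le N_0$. The coefficients of $\hat J$ are bounded, so $\operatorname{Lip}(\hat J)\le\Lambda_0$ for a constant $\Lambda_0$.

**Positive weights.** Every entry used has $|\mathbb EH_l(\eta)|\le7/8$. So there is a constant $\delta_0>0$ with $|\mathbb EH_l(\eta+\delta)|\le1$ for $|\delta|\le\delta_0$. By Lem. A.1,
$$w_0\le w_{\hat J(\cdot+\delta)}\le\Lambda_0w_0\qquad(|\delta|\le\delta_0).$$
Let $\omega_0=w_{\hat J(\cdot+\Delta)}(\eta^*)/w_0(\eta^*)$ when $|\Delta|\le\delta_0$, and $\omega_0=1$ otherwise. Then $1\le\omega_0\le\Lambda_0$, and
$$\theta_\omega:=\mathbb E[\omega_0D]/\mathbb E\omega_0\in\Theta_{\Lambda_0}.$$
By (2) and Cauchy–Schwarz, $|\theta_\omega|\le\Lambda_0B$.

**Orthogonality.** As with the residual cumulants of Jin et al. (2025), it is enough that the constraints hold under the law of $R$. Put $\varphi(\delta)=\mathbb E\hat J(\eta+\delta)$ and $a_j=\varphi^{(j)}(0)$. The constraints give $|\mathbb E\varphi^{(j)}(\Delta)|\le Cn^{-1/2}$ for $j<k$. Since $\varphi^{(k)}$ is bounded, Taylor's formula yields
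$$|a_j|\le Cn^{-1/2}+\sum_{i=j+1}^{k-1}|a_i|\,r_g^{\,i-j}+Cr_g^{\,k-j}.$$
Downward induction gives $|a_j|\le C(n^{-1/2}+r_g^{k-j})$. Expanding $\varphi$ itself and using $s\ge2k$,
$$\|\varphi(\Delta)\|_2\le C(n^{-1/2}+r_g^k). \tag{6}$$

**Error.** Condition on $X$ and apply (2):
$$\mathbb E[(Y-\hat q(X))\hat J(R)]=\mathbb E[(q-\hat q)(X)\,\varphi(\Delta)]+\mathbb E[\omega_0D]+e_1,$$
$$\mathbb E[R\hat J(R)]=\mathbb E[\Delta\,\varphi(\Delta)]+\mathbb E\omega_0+e_2 .$$
The terms $e_1,e_2$ come from replacing $\hat J$ by the identity on $\{|\Delta|>\delta_0\}$. These two functions differ by a bounded function, so
$$|e_1|+|e_2|\le C\,P(|\Delta|>\delta_0)^{1/2}\le Cr_g^{s/2}\le Cr_g^kr_q .$$
Let $\theta'$ be the ratio of the two left-hand sides. By (6), its denominator is at least $1/2$, and
$$|\theta'-\theta_\omega|\le Cr_q(n^{-1/2}+r_g^k). \tag{7}$$
The variables $Y-\hat q(X)$, $R$ and $\hat J(R)$ have bounded fourth moments. Chebyshev's inequality on the second half gives $|\hat\theta-\theta'|\le Cn^{-1/2}$ with conditional probability at least $0.9$. ∎

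### A.4 Proof of Theorem 3.1(ii): Lower bound

**Sampling error.** Take $g=\hat g$ and $Y=\hat q(X)+\theta\eta+\varepsilon_0$, with $\varepsilon_0$ independent standard normal and $\theta\in\{0,\tfrac12n^{-1/2}\}$. Both are PLR models in $\mathcal P$ for large $n$. The Kullback–Leibler divergence between the samples is $1/8$, so their total variation distance is at most $1/4$. Hence $\mathfrak M_\Lambda\ge cn^{-1/2}$.

**Confounding.** Let $L$ be a witness of degree $K$. Choose $\sigma=c_1r_g$ and $\rho=c_2\sigma^Kr_q$, with constants small enough that
$$\|\sigma G\|_s\le r_g/2,\qquad \rho\|\psi(\sigma G)\|_s\le r_q/4.$$
This is possible by (5).

We hide the nuisance errors in a fine partition, a standard device (Robins and Ritov, 1997). Split $[0,1]$ into $M$ equal cells. Let $\Delta(x)$ be constant on cells with independent $N(0,\sigma^2)$ values, and set $g=\hat g+\Delta$. Consider two models.

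- *No effect.* Let $m(t,x)=\hat q(x)+\rho\psi(\Delta(x))$ and $Y=m(T,X)+\varepsilon_0$.
- *Monotone effect.* Let $m(t,x)=\hat q(x)+\rho h_\sigma(t-\hat g(x))$. Given $(T,X)$, draw $\Delta'$ from the conditional law of $\sigma G$ given $R_\sigma=T-\hat g(X)$. Set $Y=\hat q(X)+\rho\psi(\Delta')+\varepsilon_0$.

By (5), $\mathbb E[Y\mid T,X]=m(T,X)$ in the second model as well.

In either model, $\|g-\hat g\|_s^s$, $\|q-\hat q\|_s^s$, $\|Y-q(X)\|_4^4$ and $\theta^*$ are averages of $M$ independent, identically distributed, integrable variables. By Jensen's inequality, the first three have means at most $(r_g/2)^s$, $(r_q/4)^s$ and $(\|\varepsilon_0\|_4+1/2)^4<B^4$. So both models lie in $\mathcal P$ with probability tending to one as $M\to\infty$.

The first model has $\Theta_\Lambda=\{0\}$. In the second, $\theta^*$ converges in probability to $\rho\,\mathbb E[h_\sigma(R_\sigma)\eta]$, which is at least $c\rho$ by Lem. A.3. Since $D\ge0$, we have $\mathbb E|D|=\theta^*$ and $\Theta_\Lambda\subset[\theta^*/\Lambda,\infty)$.

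Condition on $X_1,\dots,X_n$ lying in distinct cells, and average over the cell values. In both models the pairs $(R_i,\,Y_i-\hat q(X_i))$ are then independent copies of
$$(R_\sigma,\ \rho\psi(\sigma G)+\varepsilon_0).$$
The two mixtures are therefore within $n^2/M$ in total variation. Letting $M\to\infty$, no test separates the two families with both errors at most $1/4$. An estimator accurate to $c\rho/(5\Lambda)$ would give such a test. Since $\rho$ has order $r_g^Kr_q$, the bound follows. ∎

### A.5 Proof of Theorem 3.2: The possible orders

**(i)** By Lem. A.3, a witness of degree one is a positive multiple of $-z$. It is a witness exactly when every $p_\sigma$ is log-concave. By closure under convolution and weak limits, this holds exactly when $\nu$ is log-concave.

**(ii)** By Lem. A.3, a witness of degree two can be scaled to $-z(1+bz)$ with $b\neq0$. Reflecting $\eta$ changes the sign of $b$, so assume $b>0$. With $y=p_\sigma'/p_\sigma$, the function
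$$-h_\sigma=y+by^2+by'$$
is nonincreasing. Thus $by''+(1+2by)y'\le0$, and $y'\exp\int(1/b+2y)$ is nonincreasing.

Suppose $y'(x_0)>0$. Then $y'>0$ on $(-\infty,x_0]$. Also $y>0$ there: otherwise $p_\sigma$ would decrease on a left half-line and could not be integrable. As $y$ is increasing and bounded below, some $x<x_0$ has $y'(x)<y'(x_0)$. Then $-h_\sigma(x)<-h_\sigma(x_0)$, a contradiction. So every $p_\sigma$ is log-concave, and $K=1$.

**(iii)** Take a witness $-zQ(z)$ of degree $K$. By (ii), $\deg Q\ge2$. Letting $\sigma\to0$ in Lem. A.3 shows that $Q(\partial)\nu$ is a bounded function $W\ge c\min(F,1-F)$.

A distributional solution of a constant-coefficient differential equation of order at least two, with bounded right side, is $C^1$. So $\nu$ has a $C^1$ density. Since $W$ vanishes off the support of $\nu$, the support has no gap.

For large $x$, integrate $W$ against a translate of a fixed smooth probability density, supported in $(x-1,x+1)$. This gives
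$$c\,(1-F(x+1))\le C\,(F(x+1)-F(x-1)).$$
The right tail thus shrinks by a fixed factor every two units. The left tail is treated in the same way.

**(iv)** After scaling, $\eta=U+Z$, with $|U|\le a$ and $Z$ independent standard normal. For odd $k$, define $L$ by $L(\partial)\phi_1(u)=u^k\phi_1(u)$, so that $L(0)=0$. Let $h(x)=\mathbb E[Z^k\mid\eta=x]$. Then $h_\sigma(x)=\mathbb E[h(\eta)\mid R_\sigma=x]$. By (3), it suffices to show that
$$h'(x)=k\,\mathbb E[Z^{k-1}\mid \eta=x]-\operatorname{Cov}(Z^k,Z\mid \eta=x)\ge0 .$$

Given $\eta=x$, we have $Z\in[x-a,x+a]$. The covariance is therefore at most $2a(|x|+a)\,\mathbb E[Z^{k-1}\mid\eta=x]$. This settles the range $|x|+a\le k/(2a)$.

Outside this range, $|x|-a\ge k/(4a)$ once $k\ge8a^2$. There the covariance is at most
$$k(|x|+a)^{k-1}\operatorname{Var}(U\mid\eta=x)\le k\,e^{8a^2}\,\mathbb E[Z^{k-1}\mid\eta=x]\operatorname{Var}(U\mid\eta=x).$$
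As $x\to\pm\infty$, the conditional law of $U$ concentrates at an endpoint of its support. For large $k$, its variance is thus below $e^{-8a^2}$ throughout the second range.

**(v)** We ignore normalizing constants. If $L$ is a witness for a density $p$, letting $\sigma\to0$ shows that $L(\partial)p/p$ is nondecreasing on any open set where $p$ is positive and $C^{\deg L}$. If $p$ is supported in $[0,\infty)$, then $p_\sigma/\phi_\sigma$ is increasing, being a mixture of increasing exponentials.

*Odd orders.* For $d\ge1$, let
$$p_0(x)=\frac{e^{-x}\sin^{2d}x}{(2d)!}\,\mathbf 1\{x>0\},\qquad P_0(z)=\prod_{j=-d}^{d}(z+1-2\mathrm ij).$$
Then $P_0(\partial)p_0$ is the unit point mass at $0$. The polynomial $P_0(0)-P_0$ gives $h_\sigma=P_0(0)-\phi_\sigma/(p_0*\phi_\sigma)$, so it is a witness.

Conversely, for any witness $L$, the function $L(\partial)p_0/p_0$ is monotone and $\pi$-periodic on $\{p_0>0\}$, so it equals a constant $c$. All $2d+1$ Fourier coefficients of $\sin^{2d}$ are nonzero. Hence $L-c$ vanishes at every root of $P_0$, and $K=2d+1$.

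*Even orders.* Let $e_b(x)=e^{-bx}\mathbf 1\{x>0\}$ and $\Gamma=p_0*e_b$. Since $\Gamma(\pi)\ge cb^{-2d-1}$ and $(p_0*\Gamma)(\pi)\le C$ for $b\ge1$, we can fix $b>1$ with
$$\Gamma(\pi)^2>e^{-b\pi}(p_0*\Gamma)(\pi). \tag{8}$$
Let $\chi=\mathbf 1_{[0,4]}$. For small $\lambda>0$, define $p$ by the Neumann series for $p=\Gamma+\lambda\,\Gamma*(\chi p)$. It is positive and $C^{2d+1}$ on $(0,\infty)$, and tends uniformly to $\Gamma$ as $\lambda\to0$.

With $P(z)=(z+b)P_0(z)$, the distribution $P(\partial)p$ is the unit mass at $0$ plus $\lambda\chi p$. The polynomial $P(0)-P$ therefore gives
$$h_\sigma(x)=P(0)-\phi_\sigma(x)/p_\sigma(x)-\lambda\Pr(\eta\le4\mid R_\sigma=x).$$
This is nondecreasing by (3), so $K\le2d+2$.

Suppose $L$ is a witness of degree at most $2d+1$. For $x>4$,
$$e^xp(x)=\tau_\lambda(x)+C_\lambda e^{-(b-1)x},$$
where $\tau_\lambda$ is a trigonometric polynomial with frequencies $2j$, $|j|\le d$. At $\lambda=0$ it is proportional to $\int_0^\infty\sin^{2d}(x-y)e^{-(b-1)y}dy$, which is strictly positive with all $2d+1$ coefficients nonzero. Both properties persist for small $\lambda$.

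The monotone function $L(\partial)p/p$ is asymptotic to the periodic function $L(\partial-1)\tau_\lambda/\tau_\lambda$, which must therefore be a constant $c$. So $L-c$ is a nonzero multiple of $P_0$. Hence $v/p$ is monotone on $(0,\infty)$, where
$$v=P_0(\partial)p=e_b+\lambda\,e_b*(\chi p).$$
This ratio is positive and tends to zero, so it is nonincreasing.

However, on $(0,4)$ we have $v'+bv=\lambda p$ and $p'+bp=p_0+\lambda\,p_0*p$. Since $p_0(\pi)=0$,
$$p(\pi)^2\,(v/p)'(\pi)=\lambda\big[p(\pi)^2-v(\pi)(p_0*p)(\pi)\big].$$
By (8), this is positive for small $\lambda$, a contradiction. So $K=2d+2$. ∎

### A.6 Proofs of the remaining results

**Corollary 3.3.** Part (i) combines Thm. 3.1 with Thm. 3.2(i)–(ii). For (ii), reject when $\hat\theta$ exceeds the error bound of Thm. 3.1(i). Under the null, $\Theta_{\Lambda_0}=\{0\}$. Under the alternative, $\Theta_{\Lambda_0}\subset[t/\Lambda_0,\infty)$. This proves the upper bound. Both constructions in Appx. A.4 compare constant curves with nondecreasing ones, which proves the lower bound. ∎

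**Proposition 3.4(i).** In Appx. A.3, the constants $N_0$, $\delta_0$ and $\Lambda_0$ do not depend on the confidence level. So (7) gives $\theta'-\theta_\omega=o_P(n^{-1/2})$.

Given the first half-sample, $(Y-\hat q(X)-\theta'R)\hat J(R)$ has mean zero and a bounded third moment. Its variance is at least a constant times
$$\mathbb E\hat J(R)^2\ge(\mathbb E[R\hat J(R)])^2/\mathbb ER^2\ge c.$$
Lyapunov's theorem applies. The law of large numbers under bounded moments of order $3/2$ shows that $\hat v$ consistently estimates the variance. ∎

**Proposition 3.4(ii).** Let $L(z)=\sum_{j=1}^Kc_j(-z)^j$ be a witness. Lem. A.3 gives $c_1>0$. By Chebyshev's inequality and a union bound, with probability tending to one,
$$|\mathbb P_1H_l^{(j)}(R)-\mathbb EH_l^{(j)}(\eta)|\le C(r_g+n^{-1/3})\log n=o(1/\log n)$$
for all $l\le\log n$ and $j\le K$. Every usable entry then has $|\mathbb EH_l(\eta)|<1$. For small $\sigma$, integration by parts and Lem. A.1 give
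$$\sum_jc_j\,\mathbb EH_l^{(j)}(R_\sigma)=\operatorname{Cov}(H_l(R_\sigma),h_\sigma(R_\sigma))\ge0 .$$
Let $\sigma\to0$. Every candidate $\hat J$ thus satisfies $\sum_jc_j\mathbb P_1\hat J^{(j)}(R)\ge c_1-o(1)$, so no order above $K$ is feasible. Order $K$ is feasible by Appx. A.3. ∎

**Proposition 3.5.** Use the construction of Appx. A.4 with $L(z)=-z$. Then $\psi(\delta)=\delta/\sigma^2$, $\rho$ has order $r_gr_q$, and
$$h_\sigma'(x)=\sigma^{-2}-\sigma^{-4}\operatorname{Var}(\eta\mid R_\sigma=x). \tag{9}$$

(i) Let $\kappa(x,\xi)$ be the $\xi$-quantile of $\sigma G$ given $R_\sigma=x$. It is nondecreasing in $x$, because translates of $\nu$ have monotone likelihood ratios. By (3), $x-\kappa(x,\xi)$ is also nondecreasing. So $\kappa$ is $1$-Lipschitz in $x$.

Give each cell a further independent uniform label $\xi(x)$, and replace the monotone model by
$$m(t,x)=\hat q(x)+\rho\,\psi\big(\kappa(t-\hat g(x),\xi(x))\big),\qquad Y=m(T,X)+\varepsilon_0 .$$
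After averaging over labels, $\kappa(R,\xi)$ has the conditional law of $\Delta'$. The argument of Appx. A.4 is unchanged, and $\varepsilon_0$ may have the prescribed law in both models.

(ii) If $\nu$ is strongly log-concave with constant $a$, the conditional variance in (9) is at most $1/(a+\sigma^{-2})$. So the monotone model has $\partial_tm\ge\rho a/(1+a\sigma^2)$ everywhere.

(iii) Now $h_\sigma$ need not be monotone, so we first check that $\mathbb E|D|<\infty$. For fixed $\sigma$, Jensen's inequality gives
$$\exp\big(\mathbb E[G^2\mid R_\sigma=x]/4\big)\le C/p_\sigma(x)\le Ce^{Cx^2}.$$
By (9), $|h_\sigma'(x)|\le C(1+x^2)$. This is integrable against $w_0$, since $\int u^2w_0(u)\,du=\mathbb E\eta^4/3$.

In the second model, $\theta^*/\rho$ converges to
$$\mathbb E[h_\sigma(R_\sigma)\eta]=1-\mathbb E\big[G\,\mathbb E[G\mid R_\sigma]\big].$$
Translation is continuous in $L^1$, so the law of $(R_\sigma,G)$ approaches the product of its marginals in total variation as $\sigma\to0$. Both factors in the last expectation are centered and bounded in $L^4$, so that expectation tends to zero. For small $r_g$, the two indistinguishable families therefore have $\theta^*=0$ and $\theta^*\ge\rho/2$. ∎
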